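# The $\mathcal H_2$-optimal Control Problem of CSVIU Systems: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of a 2021 preprint by do Val and Campos describes the discounted ($\alpha<1$), long-run ($\alpha=1$) and counter-discounted ($\alpha>1$) $H_2$-optimal controls of CSVIU systems. We show that it is false as stated, and give a short proof of a corrected version. We assume $D^\top D\succ0$, a positive semidefinite solution of the perturbed Riccati equation, and detectability through the whole output $Cx+Du$. The last condition follows from the original detectability hypothesis when $D^\top C=0$. For $\alpha\le1$, one fixed point yields an optimal stabilizing feedback and the optimal norm, and this feedback is a bounded perturbation of the Riccati feedback. For $\alpha>1$, an overtaking optimal control need not exist. Under a stronger spectral condition, the same fixed point gives optimality once a terminal value is included.

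## 1. Introduction

A linear model is usually trusted less as the system moves away from its operating point. CSVIU models (Control and State Variation Increase Uncertainty) express this through noise intensities that depend on the absolute values of the state and control. The system $\Theta_{\rm ctr}$ is

$$x_{k+1}=F_k(x_k,u_k),\qquad y_k=Cx_k+Du_k,$$

$$F_k(x,u)=Ax+Bu+(\sigma_x+\bar\sigma_x\operatorname{diag}|x|)\varepsilon^x_k+(\sigma_u+\bar\sigma_u\operatorname{diag}|u|)\varepsilon^u_k+\sigma\omega_k .$$

Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $|\cdot|$ acts componentwise. The vectors $(\varepsilon^x_k,\varepsilon^u_k,\omega_k)$ are i.i.d., centered, and have identity covariance. We write $F$ for a generic copy of $F_k$. Throughout, $\alpha>0$ and $D^\top D\succ0$.

A control is *admissible* if each $u_k$ is a square-integrable function of the noise before time $k$. Its energy is

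$$J_\kappa(u)=\sum_{k<\kappa}\alpha^kE\|y_k\|^2 .$$

Since $D$ is injective, every feedback law with all $J_\kappa$ finite is admissible. The optimal energy and power norms are

$$\mathcal E_2^\alpha=\inf_uJ_\infty(u)\quad(\alpha<1,\ x_0=0),\qquad \mathcal P_2=\inf_u\limsup_{\kappa\to\infty}\frac{J_\kappa(u)}\kappa\quad(\alpha=1).$$

A control $\bar u$ *overtakes* $u$ if $\liminf_\kappa(J_\kappa(u)-J_\kappa(\bar u))\ge0$. It is *overtaking optimal* if it overtakes every $u$.

**Definition 1.1** (following [1]). Let $X_\kappa=\sum_{k\le\kappa}\alpha^kE\|x_k\|^2$. A control law *$\alpha$-stabilizes* $\Theta_{\rm ctr}$ if, for every $x_0$,

- (i) when $\alpha<1$: $\sup_\kappa X_\kappa<\infty$;
- (ii) when $\alpha\ge1$: $X_\kappa\le \gamma_0\|x_0-\xi_\kappa\|^2+\gamma_1\kappa\alpha^\kappa$, with fixed constants $\gamma_0,\gamma_1$ and bounded $\xi_\kappa$.

For $\alpha=1$, (ii) gives $\limsup X_\kappa/\kappa\le\gamma_1$, which is *stochastic stability*.

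Models of this kind were studied in [3, 4], where the optimal control was found to have a region of inaction. Theorem 3.1 of do Val and Campos [1] proposes a global solution for all three criteria. Its proof is the only earlier one we know. It passes to the limit in Riccati and costate recursions, and it takes stability and vanishing-discount theorems from a companion paper. Our comments refer to the preprint [1]. We have not examined the text of the journal article [2].

**What has to change.** The theorem cannot be proved as printed, for three independent reasons.

1. Its costate recursion omits a correlation with the noise. The resulting law need not be optimal, and both norm formulas can fail (Example 5.1).
2. For $\alpha>1$, its hypotheses allow systems that have no overtaking optimal control (Example 5.2).
3. When $D^\top C\ne0$, its hypotheses allow systems in which no optimal control is stabilizing (Example 5.3).

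Theorem 3.1 below keeps the three parts of the original. For $\alpha\le1$ and $D^\top C=0$, it solves the control problem under the original hypotheses, with no assumption of convexity and no further condition on the noise.

**The method.** Subtract the Riccati quadratic from the value, and take $e=u-Gx$ as the control, where $G$ is the Riccati gain. The remaining cost and the dynamics are then Lipschitz in $x$, uniformly in $e$. The normalized Bellman operator therefore preserves a compact convex set of Lipschitz functions and has a fixed point. This replaces the limits of both recursions and the vanishing-discount argument. No result of [1] or its companion is used.

The ingredients have precedents. The Riccati equation and its completion of squares are those of [1]. Lipschitz estimates for Bellman operators are developed by Hinderer [5]. Demirci, Kara and Yüksel [6] use them to solve an average-cost equation on compact spaces by vanishing discount, and our Lipschitz estimate is the one in their Lemma 2.1. Normalizing an operator before applying a fixed-point theorem is the familiar Perron–Frobenius device. Sopasakis and Vlahakis [7] obtain a "Riccati quadratic plus Lipschitz residual" decomposition in risk-averse control. The use of detectability as a dissipation inequality follows [8, 9].

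Section 2 fixes notation, recalls the claims of [1] and states two lemmas. Section 3 proves the theorem. The next two sections are not needed for that proof: Section 4 derives the correct costate recursion when the transitions have densities, and Section 5 gives the counterexamples. Section 6 concludes.

## 2. Notation and Preliminary Results

We write $\|x\|_U^2=x^\top Ux$, $r_\sigma$ for the spectral radius, and $\circ$ for the componentwise product. The vector of signs of $x$ is $\mathcal S(x)$, and $\operatorname{Diag}(U)$ is the diagonal part of $U$. The letter $\gamma$ denotes constants that may change from line to line and do not depend on time or on the initial state.

For symmetric $U$, let $w_x(U)$ and $w_u(U)$ be the vectors on the diagonals of $2\bar\sigma_x^\top U\sigma_x$ and $2\bar\sigma_u^\top U\sigma_u$. Put

$$\begin{aligned}
\mathcal Z_x(U)&=\operatorname{Diag}(\bar\sigma_x^\top U\bar\sigma_x),\qquad \mathcal Z_u(U)=\operatorname{Diag}(\bar\sigma_u^\top U\bar\sigma_u),\\
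q_U(x,u)&=\|Ax+Bu\|_U^2+\|x\|^2_{\mathcal Z_x(U)}+\|u\|^2_{\mathcal Z_u(U)},\\
\ell_U(x,u)&=\langle w_x(U),|x|\rangle+\langle w_u(U),|u|\rangle,\\
\varpi_1(U)&=\operatorname{tr}\{U(\sigma\sigma^\top+\sigma_x\sigma_x^\top+\sigma_u\sigma_u^\top)\}.
\end{aligned}$$

The perturbed Riccati equation for $L\succeq0$ is

$$L=\alpha\big(A^\top LA+\mathcal Z_x(L)-\Sigma^\top\Lambda^{-1}\Sigma\big)+C^\top C, \tag{2.1}$$

where

$$\Sigma=B^\top LA+\alpha^{-1}D^\top C,\qquad \Lambda=B^\top LB+\mathcal Z_u(L)+\alpha^{-1}D^\top D\succ0.$$

Given a solution $L$, set $G=-\Lambda^{-1}\Sigma$, $\mathcal A=A+BG$, $w_x=w_x(L)$ and $w_u=w_u(L)$. The order-preserving linear operator

$$\mathcal M(U)=\mathcal A^\top U\mathcal A+\mathcal Z_x(U)+G^\top\mathcal Z_u(U)G$$

on symmetric matrices satisfies $\|x\|^2_{\mathcal M(U)}=q_U(x,Gx)$.

**Notions of detectability.** In [1], the system is called $(C,\mathcal L^\alpha)$-*detectable* if, for some $H$, the operator

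$$\mathcal N(U)=\alpha\big[(A+HC)^\top U(A+HC)+\mathcal Z_x(U)\big]$$

has spectral radius less than one. This condition does not see that $Du$ may cancel $Cx$, so we use the following one.

**Definition 2.1.** The system is $(C,D)$-*detectable* if there is $Q\succeq0$ such that $\alpha q_Q(x,u)<\|x\|_Q^2$ for every $(x,u)\neq0$ with $Cx+Du=0$.

**Proposition 2.2.** *Suppose that the ranges of $C$ and $D$ meet only at $0$, as they do when $D^\top C=0$. Then $(C,\mathcal L^\alpha)$-detectability implies $(C,D)$-detectability.*

*Proof.* Take $Q=\sum_{j\ge0}\mathcal N^j(I)$. If $Cx+Du=0$, then $Cx=0$ and $u=0$. Hence $\alpha q_Q(x,u)=\|x\|^2_{\mathcal N(Q)}=\|x\|_Q^2-\|x\|^2$. ∎

**The original statement.** Theorem 3.1 of [1] assumes $(C,\mathcal L^\alpha)$-detectability, a solution $L\succeq0$ of (2.1), and $r_\sigma(\mathcal A)<1/\alpha$ if $\alpha>1$. Along a trajectory, it solves

$$\alpha^{-1}v_k=\mathcal A^\top v_{k+1}+w_x\circ\mathcal S(x_k)+G^\top(w_u\circ\mathcal S(u_k)) \tag{2.2}$$

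by the series in powers of $\alpha\mathcal A^\top$. With $\mu_{k+1}=E[v_{k+1}\mid x_k]$ and $\eta_k(u)=B^\top\mu_{k+1}+w_u\circ\mathcal S(u)$, it defines

$$\rho_k=\min_u\Big\{\big\|u-Gx_k+\tfrac12\Lambda^{-1}\eta_k(u)\big\|_\Lambda^2-\tfrac\alpha4\|\eta_k(u)\|^2_{\Lambda^{-1}}\Big\}. \tag{2.3}$$

We call the minimizer, when it exists, the *sign law*. The claims are as follows.

- (I) The process $\rho_k$ is bounded, the sign law is optimal, and
$$\|x_0\|_L^2+\langle Ev_0,x_0\rangle\le\sum_{k\ge0}\alpha^kE\big[\|y_k\|^2-\rho_k-\alpha\varpi_1(L)\big], \tag{2.4}$$
with equality for the sign law.
- (II) $\mathcal E_2^\alpha=\frac\alpha{1-\alpha}\varpi_1(L)+\sum_k\alpha^kE\rho_k$ and $\mathcal P_2=\varpi_1(L)+\lim_kE\rho_k$. For $\alpha>1$, the sign law is overtaking optimal.
- (III) The sign law $\alpha$-stabilizes the system.

**Controlled system.** The next two lemmas are proved in Appendices A and B.

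**Lemma 2.3.** *For $U\succeq0$ and a solution $L\succeq0$ of (2.1),*

$$E\|F(x,u)\|_U^2=q_U(x,u)+\ell_U(x,u)+\varpi_1(U), \tag{2.5}$$

$$E\|F(x,u)-F(x',u')\|_U^2\le q_U(x-x',u-u'), \tag{2.6}$$

$$\|Cx+Du\|^2+\alpha q_L(x,u)=\|x\|_L^2+\alpha\|u-Gx\|_\Lambda^2. \tag{2.7}$$

**Lemma 2.4.** *Suppose that the system is $(C,D)$-detectable and $L\succeq0$ solves (2.1). Then $r_\sigma(\mathcal M)<1/\alpha$, and every admissible control satisfies*

$$\sum_{k<\kappa}\alpha^kE\|x_k\|^2\le\gamma\Big(\|x_0\|^2+J_\kappa(u)+\sum_{k<\kappa}\alpha^k\Big). \tag{2.8}$$

## 3. The Optimal Solution

In the corrected theorem, a Lipschitz function $h(x_0)$ replaces $\langle Ev_0,x_0\rangle$, and one constant $\rho$ replaces the process $\rho_k$.

**Theorem 3.1.** *Suppose that $D^\top D\succ0$, that $\Theta_{\rm ctr}$ is $(C,D)$-detectable, and that $L\succeq0$ solves (2.1). In parts I and II, if $\alpha>1$, suppose also that $r_\sigma(\mathcal M)<\alpha^{-2}$.*

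**I.** *There are a Lipschitz function $h$ with $h(0)=0$ and a number $\rho$ such that*

$$h(x)+\rho=\alpha\min_u\big\{\|u-Gx\|_\Lambda^2+\ell_L(x,u)+Eh(F(x,u))\big\}. \tag{3.1}$$

*The minimum is attained by a Borel feedback $\bar u(x)$, and $\bar u(x)-Gx$ is bounded. Put $V(x)=\|x\|_L^2+h(x)$ and $\lambda=\rho+\alpha\varpi_1(L)$. For every admissible control and every $\kappa$,*

$$V(x_0)\le\sum_{k<\kappa}\alpha^kE\big[\|y_k\|^2-\lambda\big]+\alpha^\kappa EV(x_\kappa). \tag{3.2}$$

*If $\alpha<1$, then also*

$$V(x_0)\le\sum_{k\ge0}\alpha^kE\big[\|y_k\|^2-\lambda\big]. \tag{3.3}$$

*Both are equalities under $\bar u$.*

**II.** *For $\alpha\le1$, the feedback $\bar u$ is optimal from every initial state, and*

$$\mathcal E_2^\alpha=\frac{\alpha\varpi_1(L)+\rho}{1-\alpha}\quad(\alpha<1),\qquad\mathcal P_2=\varpi_1(L)+\rho\quad(\alpha=1).$$

*For $\alpha>1$, it overtakes every control for which $\limsup_\kappa\alpha^\kappa E[V(x_\kappa)-V(\bar x_\kappa)]\le0$, where $\bar x$ is the trajectory of $\bar u$.*

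**III.** *Every control law with $u_k-Gx_k$ uniformly bounded $\alpha$-stabilizes $\Theta_{\rm ctr}$. In particular, the feedback $\bar u$ of part I does. If $r_\sigma(\mathcal A)<1/\alpha$, which is automatic for $\alpha\le1$, then $\rho_k$ is bounded and the sign law is $\alpha$-stabilizing, whenever they are defined.*

All three parts rest on one estimate. By Lemma 2.4, we can choose $\theta>0$ with $r_\sigma(\mathcal M)<\theta^2<1/\alpha$. In parts I and II we also take $\alpha\theta<1$. This is automatic for $\alpha\le1$, and possible by hypothesis for $\alpha>1$.

The matrix $P=\sum_{j\ge0}\theta^{-2j}\mathcal M^j(I)\succeq I$ satisfies $\mathcal M(P)\preceq\theta^2P$. Since $q_P^{1/2}$ is a seminorm, (2.6) gives

$$\big(E\|F(x,Gx+e)-F(x',Gx'+e')\|_P^2\big)^{1/2}\le\theta\|x-x'\|_P+\gamma\|e-e'\|_\Lambda. \tag{3.4}$$

Fix $\beta\in(\alpha\theta^2,1)$. Taking $(x',e')=0$ and using the triangle and Young inequalities, we get

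$$\alpha E\|F(x,Gx+e)\|_P^2\le\beta\|x\|_P^2+\gamma(1+\|e\|_\Lambda^2). \tag{3.5}$$

So whenever $u_k-Gx_k$ is uniformly bounded, the numbers $m_k=\alpha^kE\|x_k\|_P^2$ are finite and satisfy

$$m_{k+1}\le\beta m_k+\gamma\alpha^k. \tag{3.6}$$

*Proof of part (I).* Define

$$\psi_h(x,e)=\ell_L(x,Gx+e)+Eh(F(x,Gx+e)),\qquad Th(x)=\alpha\inf_e\{\|e\|_\Lambda^2+\psi_h(x,e)\}.$$

Measure $x$ in the norm $\|\cdot\|_P$ and $e$ in the norm $\|\cdot\|_\Lambda$. Let $K_0$ be a Lipschitz constant of $x\mapsto\ell_L(x,Gx+e)$ that is valid for all $e$. Put $K=\alpha K_0/(1-\alpha\theta)$, and let $\mathcal K$ be the set of $K$-Lipschitz functions that vanish at $0$. This set is convex. By the Arzelà–Ascoli theorem and the bound $|h(x)|\le K\|x\|_P$, it is compact in the norm

$$\|h\|_*=\sup_x\frac{|h(x)|}{1+\|x\|_P^2}.$$

Let $h\in\mathcal K$. By (3.4), $\psi_h$ is $(K_0+\theta K)$-Lipschitz in $x$ and $R$-Lipschitz in $e$, with $R$ independent of $x$ and $h$. The second property gives

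$$\|e\|_\Lambda^2+\psi_h(x,e)\ge\psi_h(x,0)+\|e\|_\Lambda(\|e\|_\Lambda-R).$$

Hence the infimum is attained, and all minimizers lie in the ball $\|e\|_\Lambda\le R$. The first property shows that $Th$ is Lipschitz with constant $\alpha(K_0+\theta K)=K$. Moreover, for $h,h'\in\mathcal K$, (3.5) gives

$$|Th(x)-Th'(x)|\le\alpha\sup_{\|e\|_\Lambda\le R}E\big|(h-h')(F(x,Gx+e))\big|\le\gamma(1+\|x\|_P^2)\|h-h'\|_*.$$

Thus $h\mapsto Th-Th(0)$ maps $\mathcal K$ continuously into itself. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a normed space has a fixed point. That fixed point solves (3.1), with $\rho=Th(0)$.

The sets of minimizers are nonempty and compact, and they have a closed graph as $x$ varies. They therefore admit a Borel selection $e(x)$, for instance the lexicographically least element. Set $\bar u(x)=Gx+e(x)$.

Combining (2.5), (2.7) and (3.1), we obtain

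$$V(x)+\lambda\le\|Cx+Du\|^2+\alpha EV(F(x,u)),$$

with equality at $u=\bar u(x)$. Evaluate this at $(x_k,u_k)$, multiply by $\alpha^k$, take expectations and sum. This gives (3.2), with equality under $\bar u$.

Now let $\alpha<1$. If $J_\infty(u)=\infty$, then (3.3) is trivial. Otherwise $\alpha^\kappa E\|x_\kappa\|^2\to0$ by (2.8). The same limit holds under $\bar u$ by (3.6). Since $|V(x)|\le\gamma(1+\|x\|^2)$, the last term of (3.2) tends to zero in both cases. ∎

*Proof of part (II).* For $\alpha<1$, (3.3) says that $\bar u$ attains the least possible cost, $V(x_0)+\lambda/(1-\alpha)$. The formula follows from $V(0)=0$.

Let $\alpha=1$. By (3.6), $E\|\bar x_\kappa\|^2$ is bounded, so (3.2) gives $J_\kappa(\bar u)=\kappa\lambda+O(1)$. If another control has $\limsup J_\kappa(u)/\kappa<\infty$, then (2.8) shows that $E\|x_\kappa\|^2$ is bounded along a subsequence. Along it, (3.2) gives $J_\kappa(u)\ge\kappa\lambda-O(1)$. Hence $\mathcal P_2=\lambda$.

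For $\alpha>1$, subtract the equality case of (3.2) from the inequality to get

$$J_\kappa(u)-J_\kappa(\bar u)\ge-\alpha^\kappa E[V(x_\kappa)-V(\bar x_\kappa)].\qquad∎$$

*Proof of part (III).* Summing (3.6) yields

$$(1-\beta)X_\kappa\le(1-\beta)\sum_{k\le\kappa}m_k\le\|x_0\|_P^2+\gamma\sum_{k<\kappa}\alpha^k.$$

The last sum is at most $1/(1-\alpha)$ if $\alpha<1$, and at most $\kappa\alpha^\kappa$ if $\alpha\ge1$. This is Definition 1.1, with $\xi_\kappa=0$.

For the sign law, note that $\mathcal A^\top P\mathcal A\preceq\theta^2P$. Thus $r_\sigma(\mathcal A)\le\theta$, which is less than $1/\alpha$ when $\alpha\le1$. Whenever $r_\sigma(\mathcal A)<1/\alpha$, the series solving (2.2) is uniformly bounded, and so is $\eta_k(u)$. The objective in (2.3) is then uniformly bounded below, and its value at $u=Gx_k$ is uniformly bounded above. This bounds both $\rho_k$ and the distance from any minimizer to $Gx_k$. ∎

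**Remark 3.2.** For $\alpha<1$, the optimal cost determines $h$ and $\rho$ uniquely. For $\alpha=1$, it determines $\rho$. If $w_x=0$ and $w_u=0$, then $h=0$, $\rho=0$ and $\bar u=Gx$ solve (3.1), and the usual linear-quadratic solution is recovered.

## 4. Nondifferentiable optimization and the costate

When the transitions have densities, the optimal law has the perturbed affine form sought in [1], with corrected weights. The corrections are the covariance terms familiar from the stochastic maximum principle [10].

Let $\partial|z|$ be the set of vectors $s$ with $s_i=\operatorname{sign}z_i$ if $z_i\ne0$, and $|s_i|\le1$ otherwise.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1(I), suppose that $F(x,u)$ has a density for every $(x,u)$. For $k\ge1$, the vector $v_k=\nabla h(\bar x_k)$ exists almost surely and is uniformly bounded. Put $\mu_{k+1}=E[v_{k+1}\mid\bar x_k]$ and*

$$\tilde w_{x,k}=w_x+E[\varepsilon_k^x\circ(\bar\sigma_x^\top v_{k+1})\mid\bar x_k],\qquad\tilde w_{u,k}=w_u+E[\varepsilon_k^u\circ(\bar\sigma_u^\top v_{k+1})\mid\bar x_k].$$

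*Then, almost surely, there are $s_k\in\partial|\bar x_k|$ and $t_k\in\partial|\bar u_k|$ such that*

$$\bar u_k=-\Lambda^{-1}\Big(\Sigma\bar x_k+\tfrac12\big(B^\top\mu_{k+1}+\tilde w_{u,k}\circ t_k\big)\Big),$$

$$\alpha^{-1}v_k=\mathcal A^\top\mu_{k+1}+\tilde w_{x,k}\circ s_k+G^\top(\tilde w_{u,k}\circ t_k).$$

*Proof.* By Rademacher's theorem, $h$ is differentiable almost everywhere, with bounded gradient. This gives the first assertion.

Write the expression in braces in (3.1), minus $h(x)/\alpha$, as $f(x,u,|x|,|u|)$, treating the absolute values as separate arguments. Almost surely, $f$ is differentiable at the point corresponding to $(\bar x_k,\bar u_k)$, by the density assumption and dominated convergence. By (3.1), this pair minimizes $f(x,u,|x|,|u|)$ jointly in $x$ and $u$.

Suppose that a function $\phi(z,|z|)$ of a scalar $z$ is minimal at a point where $\phi$ is differentiable. Then $\partial_1\phi+s\,\partial_2\phi=0$ for some $s\in\partial|z|$. At $z=0$ this holds because the one-sided derivatives give $|\partial_1\phi|\le\partial_2\phi$. Applying this to each coordinate, with $e=\bar u_k-G\bar x_k$, we get

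$$2\Lambda e+B^\top\mu_{k+1}+\tilde w_{u,k}\circ t_k=0,\qquad -2G^\top\Lambda e+A^\top\mu_{k+1}+\tilde w_{x,k}\circ s_k=\alpha^{-1}v_k.$$

Solve the first equation for $e$ and substitute into the second. ∎

In particular, in this setting inaction ($\bar u_k=0$) requires $|2\Sigma\bar x_k+B^\top\mu_{k+1}|\le\tilde w_{u,k}$ componentwise.

## 5. Counterexamples

In this section the noise coordinates are independent and take the values $\pm1$ with equal probability. The coordinate vectors are denoted by $\mathbf e_i$. Each example satisfies the hypotheses of [1, Theorem 3.1], with $H=0$.

**Example 5.1 (the sign law and the norm formulas).** Let $\alpha\le1$ and $s=\pm1$. Take $x=(a,b,c,d)$, $x_0=0$, $y=(d,u)$, and

$$a_{k+1}=\omega_k,\quad b_{k+1}=a_k+u_k,\quad c_{k+1}=|b_k|\varepsilon^x_{k,2},\quad d_{k+1}=(s+|c_k|)\varepsilon^x_{k,3}.$$

Here $D^\top C=0$, and $\mathcal N(U)=\alpha\operatorname{diag}(U_{22},U_{33},U_{44},0)$ is a nilpotent operator. With $g=\alpha^3/(1+\alpha^3)$, substitution gives

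$$L=\operatorname{diag}(g,\alpha^2,\alpha,1),\qquad Gx=-ga,\qquad\mathcal A=(1-g)\mathbf e_2\mathbf e_1^\top,$$

$$w_x=2s\,\mathbf e_3,\qquad w_u=0,\qquad\varpi_1(L)=1+g.$$

Along any trajectory, the only solution of (2.2) is $v_k=2\alpha s\operatorname{sign}(c_k)\mathbf e_3$. Since $B=\mathbf e_2$, we get $\eta_k=0$ and $\rho_k=0$. The sign law is therefore $u_k=-ga_k$.

The problem can also be solved directly. We have $d_1^2=d_2^2=1$ and $d_{k+3}^2=(s+|a_k+u_k|)^2$. So the cost separates into the terms

$$\alpha^k\big[u_k^2+\alpha^3(s+|a_k+u_k|)^2\big].$$

Take $s=1$. For $k=0$, the bracket has minimum $\alpha^3$. For $k\ge1$, we have $|a_k|=1$, and for $u_k=-ta_k$ the bracket is at least $t^2+\alpha^3(2-t)^2$, with equality if $t\le1$. Its minimum is $4g$, attained only at $t=2g\le1$.

The optimal control is thus **twice** the sign law. For $\alpha=1$, the optimal power is $2$, the sign law has power $5/2$, and the formula of [1] gives $3/2$. For $\alpha<1$,

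$$\mathcal E_2^\alpha=\frac\alpha{1-\alpha}(1-\alpha^3+4g)>\frac\alpha{1-\alpha}(1+g),$$

and the right side is the value claimed in [1].

Now take $s=-1$ and $\alpha<1$. The control $u\equiv0$ costs $\alpha+\alpha^2+\alpha^3<\frac\alpha{1-\alpha}(1+g)$, so inequality (2.4) fails as well.

The error arises in [1, Appendix A], where $\langle v_{k+1},x_{k+1}-Ax_k-Bu_k\rangle$ is treated as having mean zero. In this example that term equals $2\alpha s|c_{k+1}|$.

**Example 5.2 (no overtaking optimal control).** Let $\alpha\ge1$, $x=(a,b)$, $y=(b,u)$, and

$$a_{k+1}=\omega_k,\qquad b_{k+1}=a_k+u_k.$$

With $g=\alpha/(1+\alpha)$, we have $L=\operatorname{diag}(g,1)$, $Gx=-ga$, $v_k=0$ and $\rho_k=0$. The matrix $\mathcal A$ and the operators $\mathcal N$ and $\mathcal M$ are nilpotent.

Under $u=Gx$, (2.5) and (2.7) show that the partial sums in (2.4) equal $\|x_0\|_L^2-\alpha^\kappa E\|x_\kappa\|_L^2$. For $\kappa\ge1$ this is at most $\|x_0\|_L^2-g\alpha^\kappa$. So the terminal term in (3.2) cannot be dropped when $\alpha\ge1$.

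Now let $\alpha>1$, and let $u$ be any admissible control. The identity $u^2+\alpha(a+u)^2=ga^2+(1+\alpha)(u+ga)^2$ gives

$$J_{\kappa+1}(u)=b_0^2+g\sum_{k<\kappa}\alpha^kEa_k^2+\alpha^\kappa\Delta_\kappa(u),$$

$$\Delta_\kappa(u)=Eu_\kappa^2+(1+\alpha)\sum_{k<\kappa}\alpha^{k-\kappa}E(u_k+ga_k)^2.$$

For $\kappa\ge1$,

$$\Delta_\kappa(u)+\Delta_{\kappa+1}(u)\ge E[u_\kappa^2+(u_\kappa+ga_\kappa)^2]\ge g^2/2.$$

We can therefore choose times $1\le\kappa_1<\kappa_2<\cdots$, with gaps tending to infinity, such that $\Delta_{\kappa_j}(u)\ge g^2/4$. Define a feedback law by $u'_k=0$ at these times and $u'_k=-ga_k$ at all others. Then

$$\Delta_{\kappa_j}(u')=(1+\alpha)g^2\sum_{i<j}\alpha^{\kappa_i-\kappa_j}\longrightarrow0.$$

Hence $J_{\kappa_j+1}(u')-J_{\kappa_j+1}(u)\to-\infty$, and $u$ is not overtaking optimal. Nonexistence results for other linear-quadratic overtaking problems appear in [11].

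**Example 5.3 (detectability must involve $D$).** Let $\alpha=1/3$, $x_{k+1}=u_k+\omega_k$ and $y_k=u_k-2x_k$. Then $\mathcal N=0$, and $L=0$ solves (2.1). The optimal cost is zero, and only $u_k=2x_k$ attains it. Under this control $Ex_k^2\ge4^{k-1}$ for $k\ge1$, so $\sum_k\alpha^kEx_k^2=\infty$. No optimal control is $\alpha$-stabilizing.

**Example 5.4 (the spectral condition).** Let $\alpha>1$, $x_{k+1}=(1+|x_k|/\alpha)\varepsilon_k^x$ and $y=(x,u)$. Then $\mathcal N(U)=U/\alpha$, $L=\alpha/(\alpha-1)$, $\mathcal A=0$ and $r_\sigma(\mathcal M)=\alpha^{-2}$. Any solution of (3.1) is even and satisfies

$$h(t)+\rho=2Lt+\alpha h(1+t/\alpha),\qquad t\ge0.$$

If $h$ were Lipschitz, then $\tau=\limsup_{t\to\infty}h(t)/t$ would be finite and would satisfy $\tau=2L+\tau$, which is impossible. So the condition $r_\sigma(\mathcal M)<\alpha^{-2}$ in part I cannot be relaxed to a weak inequality, nor replaced by $r_\sigma(\mathcal A)<1/\alpha$.

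## 6. Conclusion

Given $D^\top D\succ0$, a positive semidefinite Riccati solution and $(C,D)$-detectability, the discounted and long-run CSVIU problems reduce to one fixed point among Lipschitz functions. The estimate (3.4) produces that fixed point, keeps the optimal feedback within a bounded distance of $Gx$, and proves stability. For $\alpha>1$, the same argument gives optimality with a terminal value when $r_\sigma(\mathcal M)<\alpha^{-2}$. Unrestricted overtaking optimality and optimality of the sign law, both asserted in [1], are false in general.

## References

[1] J. B. R. do Val and D. S. Campos, *The $\mathcal H_2$-optimal control problem of CSVIU systems: discounted, counter-discounted and long-run solutions. Part II: Optimal control*, arXiv preprint, June 2021.

[2] J. B. R. do Val and D. S. Campos, *The $H_2$-optimal control problem of CSVIU systems: discounted, counterdiscounted, and long-run solutions*, SIAM J. Control Optim., 60(4), 2022.

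[3] A. P. Calmon, T. Vallée and J. B. R. do Val, *Control variation as a source of uncertainty: single input case*, Proc. American Control Conference, 2009.

[4] F. C. Pedrosa, J. C. Nereu and J. B. R. do Val, *Stochastic optimal control of systems for which control variation increases uncertainty: a contribution to the discrete time case*, Proc. IEEE Int. Conf. on Systems, Man, and Cybernetics, 2017.

[5] K. Hinderer, *Lipschitz continuity of value functions in Markovian decision processes*, Math. Methods Oper. Res., 62, 2005.

[6] Y. E. Demirci, A. D. Kara and S. Yüksel, *Average cost optimality of partially observed MDPs: contraction of non-linear filters, optimal solutions and approximations*, arXiv:2312.14111.

[7] P. Sopasakis and E. E. Vlahakis, *Value function approximations for risk-averse linear-quadratic optimal control*, arXiv:2611.36720.

[8] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, *Model predictive control: for want of a local control Lyapunov function, all is not lost*, IEEE Trans. Automat. Control, 50, 2005.

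[9] R. Postoyan, L. Buşoniu, D. Nešić and J. Daafouz, *Stability analysis of discrete-time infinite-horizon optimal control with discounted cost*, IEEE Trans. Automat. Control, 62, 2017.

[10] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl., 44, 1973.

[11] J. Huang, J. Yong and H.-C. Zhou, *Infinite horizon linear quadratic overtaking optimal control problems*, arXiv:2008.09789.

## Appendix A. Proof of Lemma 2.3

The noise coordinates $\zeta_i$ are centered and orthonormal. So for fixed vectors $z,z_i$,

$$E\Big\|z+\sum_i\zeta_iz_i\Big\|_U^2=\|z\|_U^2+\sum_i\|z_i\|_U^2.$$

In $F(x,u)$, the vector multiplying the $i$th coordinate of $\varepsilon^x$ is $\sigma_{x,i}+|x_i|\bar\sigma_{x,i}$, where $\sigma_{x,i}$ and $\bar\sigma_{x,i}$ are the $i$th columns. The terms in $u$ are analogous. Expanding the squares gives (2.5).

In $F(x,u)-F(x',u')$, that vector is $(|x_i|-|x_i'|)\bar\sigma_{x,i}$. Since $\big||x_i|-|x_i'|\big|\le|x_i-x_i'|$, we get (2.6).

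By (2.1), the left side of (2.7) equals

$$\|x\|_L^2+\alpha\big(x^\top\Sigma^\top\Lambda^{-1}\Sigma x+2u^\top\Sigma x+u^\top\Lambda u\big),$$

which is the right side. ∎

## Appendix B. Proof of Lemma 2.4

Take $Q$ from Definition 2.1. On the compact part of the unit sphere where $\|x\|_Q^2\le\alpha q_Q(x,u)$, the quantity $\|Cx+Du\|$ is bounded away from zero. After multiplying $Q$ by a small positive number, we therefore have, for some $\delta>0$,

$$\alpha q_Q(x,u)+2\delta(\|x\|^2+\|u\|^2)\le\|x\|_Q^2+\|Cx+Du\|^2\quad\text{for all }x,u. \tag{B.1}$$

This is the usual argument for Finsler's lemma.

Put $u=Gx$ in (B.1) and add (2.7). With $P_0=L+Q$, this gives $\alpha\mathcal M(P_0)\preceq P_0-2\delta I$. Hence $P_0\succ0$, and $\alpha\mathcal M(P_0)\preceq\beta_0P_0$ for some $\beta_0\in(0,1)$. The operator $\mathcal M$ preserves order, and every symmetric matrix lies between two multiples of $P_0$. It follows that $r_\sigma(\mathcal M)\le\beta_0/\alpha<1/\alpha$.

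Finally, $\ell_Q$ grows at most linearly, so $\alpha(\ell_Q(x,u)+\varpi_1(Q))\le\delta(\|x\|^2+\|u\|^2)+\gamma$. By (2.5) and (B.1),

$$\delta\|x\|^2+\alpha E\|F(x,u)\|_Q^2\le\|x\|_Q^2+\|Cx+Du\|^2+\gamma.$$

Evaluate this at $(x_k,u_k)$, multiply by $\alpha^k$, take expectations and sum over $k<\kappa$. Dropping the nonnegative term $\alpha^\kappa E\|x_\kappa\|_Q^2$ gives (2.8). ∎
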